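# Opportunistic Scheduling without Mixing or Lagrange Multipliers: Sharp Channel Conditions for the Quasi-Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the dual quasi-gradient scheduler of Lin and Cruz, with step sizes of order $1/k$, over a finite-state time varying channel. Their theorem gives feasibility and optimality of the long-term average allocation, provided that this average exists, that a Lagrange multiplier exists, and that the channel is either i.i.d., or mixing with the multiplier unique. We replace these hypotheses by a condition on a single channel sequence. Let $e_T$ be the error of the suitably weighted state frequencies after $T$ slots. For every feasible problem with compact action sets, the average allocation approaches the optimal set if $e_T=O(1/\log T)$. If a multiplier exists, $e_T=O((\log T)^{-2/3})$ is enough. Over general compact action sets and individual channel sequences, both thresholds are exact: for steps $1/k$ and any regular rate that exceeds the threshold by an unbounded factor, there is a five-state system in which the average cost does not converge. The convergence results extend to continuous convex costs and constraints, and to power efficient routing.

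## 1 Introduction

A wireless scheduler can save power by favoring good channel states, but it must still give each user a prescribed average service. When the channel statistics are unknown, a standard approach is to price each service guarantee and adjust the prices in every slot. This paper determines how regular the channel must be for one such scheme to reach the optimum.

Lin and Cruz [7] analyzed this scheme with steps $a_k/k$, where $a_k\to a>0$. They first obtain convergence of the prices to a Lagrange multiplier, for i.i.d. channels, and for mixing channels when the multiplier is unique. They then show that the limiting average allocation, *if it exists*, is feasible and optimal [7, Theorems 2 and 3].

Other studies treat related algorithms. Larsson et al. [5] recover primal solutions of deterministic problems under Slater's condition. Ribeiro [10] proves almost sure near-optimality for constant steps under strict feasibility. Neely's drift-plus-penalty method with a growing weight attains the exact optimum on i.i.d. channels [8]. His sample-path analysis [9] compares with a lookahead policy, and recovers the ergodic optimum under a uniform convergence assumption. Balseiro et al. [1] and Kim and Lee [3] give expected error bounds for dependent inputs in terms of mixing times; the latter also treat the case without Slater's condition. The channel model closest to ours is that of Li and Negi [6], who assume only a law of large numbers. Their penalty method requires strict feasibility and reaches a preset accuracy.

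One difficulty remains in these analyses. On the boundary of the capacity region the multipliers may be unbounded or absent, so a slowly converging channel can carry the prices far away. We show that the unmodified scheduler of [7] is feasible and optimal for a feasible finite-state problem under any one of the following conditions. The frequency error $e_T$ is defined in (3).

| | Lagrange multipliers | Channel sequence |
|---|---|---|
| (C1) | no assumption | $e_T=O(1/\log T)$ |
| (C2) | at least one exists | $e_T=O((\log T)^{-2/3})$ |
| (C3) | nonempty bounded set | $e_T\to0$ |

Our contribution is (C1), (C2), and examples showing that neither rate can be relaxed. Case (C3) is in the spirit of classical stochastic approximation [4], and is included so that the mixing case of [7] is covered too.

Comparing the prices with a differential equation is also classical [4]. Here we make the comparison on logarithmically many time scales and join them with a smoothing inequality of Brezis [2]. This shows that the size of the prices, multiplied by their oscillation between slots $k$ and $2k$, stays bounded. A recession argument then gives optimality, even when the prices diverge.

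## 2 Notations and System Model

Slots are indexed by $k=1,2,\dots$. In slot $k$ the scheduler observes a state $\omega(k)$ from a finite set $\mathcal S$. It then selects an allocation $V_k$ from a nonempty compact set $\mathcal D(\omega(k))$. In [7], $V_k$ lists the link powers and rates, and $\mathcal D(\omega)$ is given by peak power and SINR constraints. We use only compactness. We fix a probability vector $s$ on $\mathcal S$, unknown to the scheduler. The sequence $\omega(k)$ is deterministic unless stated otherwise.

Each allocation has an *outcome* $z=(c,\mu)\in\mathbb R\times\mathbb R^m$, consisting of its cost and its constraint residuals. For a linear problem, $z=(\alpha\cdot V,\ \mathbf AV-b)$. The outcomes available in state $\omega$ form a compact set $Z(\omega)$, and $G$ bounds their Euclidean norms.

Each constraint may be an inequality or an equality. We write $\mu\preceq u$ if $\mu_i\le u_i$ for the inequalities and $\mu_i=u_i$ for the equalities. A bar denotes a time average, as in $\bar V_T=\frac1T\sum_{k\le T}V_k$. Constants $C$ may depend on the problem, the steps and the channel sequence, but not on time.

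## 3 Achievable Set and Dual Problem

Under the distribution $s$, the average outcomes of randomized policies form the compact convex set $K=\sum_\omega s(\omega)\operatorname{conv}Z(\omega)$. The scheduling problem is

$$f^*=\min\{c:\ (c,\mu)\in K,\ \mu\preceq0\},\tag{1}$$

and we always assume that it is feasible.

Prices lie in the cone $\Lambda=\{\beta:\beta_i\ge0\text{ for every inequality }i\}$. Define

$$q(\omega,\beta)=\min_{(c,\mu)\in Z(\omega)}(c+\beta\cdot\mu),\qquad q(\beta)=\sum_\omega s(\omega)q(\omega,\beta)=\min_{(c,\mu)\in K}(c+\beta\cdot\mu).$$

These functions are concave and $G$-Lipschitz, and $q\le f^*$ on $\Lambda$. The set of Lagrange multipliers is $B^*=\{\beta\in\Lambda:q(\beta)=f^*\}$. It may be empty.

## 4 Convergence of Link Scheduling and Power Control

### 4.1 Linear Cost and Linear Constraints

This subsection uses the problem only through the compact sets $Z(\omega)$.

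**Algorithm 1** (Quasi-Gradient Method [7]). *Start from any $\beta_1\in\Lambda$. Let $\epsilon_k=a_k/k$, where $a_k>0$ is deterministic and $a_k\to a>0$. In slot $k$, choose any outcome $z_k=(c_k,\mu_k)\in Z(\omega(k))$ that minimizes $c+\beta_k\cdot\mu$, and set*

$$\beta_{k+1}=\Pi_\Lambda(\beta_k+\epsilon_k\mu_k),\tag{2}$$

*where $\Pi_\Lambda$ is the projection onto $\Lambda$.*

The frequency error is

$$e_T=\max_{\omega}\Big|\frac1T\sum_{k\le T}a_k\big(\mathbf 1\{\omega(k)=\omega\}-s(\omega)\big)\Big|.\tag{3}$$

**Remark 1.** We have $e_T\to0$ exactly when the state frequencies converge to $s$. For steps $a/(k+k_0)$, $e_T$ equals $a$ times the ordinary frequency error, up to $O(\log T/T)$.

Assume that one of (C1)–(C3) holds. Put $\gamma=1$ under (C1) and $\gamma=2/3$ under (C2), and in both cases let $r_n=n^{-\gamma}$. Under (C3), let $r_n=2^{-n}+\sup_{T\ge2^n-1}e_T$. In all cases $r_n\downarrow0$, $r_n\ge2^{-n}$, and $e_T\le Cr_n$ for $T\ge2^n-1$. We call the slots from $2^n$ to $2^{n+1}$ the $n$th *octave*. The clock $\tau_k=\sum_{j<k}\epsilon_j$ advances by an amount between $1/C$ and $C$ in each octave.

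For $y\in\Lambda$, let

$$\partial q(y)=\{g:\ q(x)\le q(y)+g\cdot(x-y)\text{ for all }x\in\Lambda\},$$

and let $\sigma(y)\le G$ be the least norm in this set. We use [2, Théorèmes 3.1 and 3.2], applied to $-q$ plus the indicator function of $\Lambda$. From every point of $\Lambda$ there starts a unique Lipschitz curve in $\Lambda$ with $\dot y\in\partial q(y)$ almost everywhere. We call it a *flow*. It satisfies

$$|\dot y(t)|\le\sigma(y(0)),\qquad \sigma(y(t))\le\sigma(v)+\frac{|y(0)-v|}{t}\quad(v\in\Lambda,\ t>0).\tag{4}$$

By the definition of $\partial q$, a flow also satisfies

$$\dot y\cdot(y-x)\le q(y)-q(x)\qquad(x\in\Lambda).\tag{5}$$

A flow started at a multiplier is constant.

**Lemma 1** (Tracking). *Let $1\le p<n$ and $H=\sum_{i=p}^{n-1}r_i$. Let $y$ be a flow started at time $\tau_{2^p}$, and put $d_k=|\beta_k-y(\tau_k)|$. Then, with $C$ independent of the flow,*

$$\max_{2^p\le k\le2^n}d_k\le d_{2^p}+C(\sqrt H+H).$$

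*Proof.* Call the maximum $d$. Write $y_j=y(\tau_j)$ and $\varphi_j(\omega)=q(\omega,\beta_j)-q(\omega,y_j)$. Since projection is nonexpansive,

$$d_{j+1}^2\le d_j^2+2\epsilon_j\mu_j\cdot(\beta_j-y_j)+2(y_{j+1}-y_j)\cdot(y_j-\beta_j)+C\epsilon_j^2.$$

The choice of $z_j$ gives $\mu_j\cdot(\beta_j-y_j)\le\varphi_j(\omega(j))$. Integrating (5) with $x=\beta_j$ bounds the other inner product by $\epsilon_j(q(y_j)-q(\beta_j))+C\epsilon_j^2$. Hence

$$d_{j+1}^2\le d_j^2+2\sum_\omega\epsilon_j\big(\mathbf 1\{\omega(j)=\omega\}-s(\omega)\big)\varphi_j(\omega)+C\epsilon_j^2.\tag{6}$$

Let $k=2^i$ with $p\le i<n$, and let $k\le l\le2k$. By (3), the sum of $a_j(\mathbf 1\{\omega(j)=\omega\}-s(\omega))$ over $[k,l)$ has absolute value at most $Ckr_i$. Summation by parts against $1/j$ gives

$$\Big|\sum_{j=k}^{l-1}\epsilon_j\big(\mathbf 1\{\omega(j)=\omega\}-s(\omega)\big)\Big|\le Cr_i.$$

Moreover $|\varphi_j(\omega)|\le Gd$, the total variation of $\varphi_j(\omega)$ over the octave is at most $C$, and $\sum_{j\ge k}\epsilon_j^2\le Cr_i$. Summing (6), again by parts, yields

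$$d_l^2\le d_k^2+Cr_i(1+d).\tag{7}$$

Adding over the octaves gives $d^2\le d_{2^p}^2+CH(1+d)$, which implies the claim. □

We next bound the size and the oscillation of the prices,

$$M_n=\max_{k\le2^{n+2}}|\beta_k|,\qquad\delta_n=\operatorname{diam}\{\beta_k:2^n\le k\le2^{n+2}\}.$$

**Lemma 2** (Size and Oscillation). *Under (C1) or (C2), $M_n=O(n^{\gamma/2})$ and $\delta_n=O(n^{-\gamma/2})$. Under (C3), $M_n=O(1)$ and $\delta_n\to0$. In every case,*

$$\delta_n\to0\qquad\text{and}\qquad M_n(\delta_n+r_n)=O(1).\tag{8}$$

*Proof.* *Size under (C1).* Start a flow from $\beta_2$ at time $\tau_2$. By (5) with $x=0$, we have $\frac d{dt}|y|^2\le2(f^*-q(0))$. Lemma 1 with $H=O(\log n)$ then gives $M_n=O(\sqrt n)$. Let $v_n$ maximize $q(v)-|v|^2/(2n)$ over $\Lambda$. Then $|v_n|^2\le2n(f^*-q(0))$ and $v_n/n\in\partial q(v_n)$.

*Size under (C2).* Let $v_n$ be one fixed multiplier. Lemma 1 for the constant flow at this point, with $H=O(n^{1/3})$, gives $M_n=O(n^{1/3})$.

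In both cases, $M_n+|v_n|=O(\sqrt n)$ and $\sigma(v_n)=O(n^{-1/2})$.

*Oscillation under (C1) or (C2).* Let $n$ be large, let $r=r_{\lfloor n/2\rfloor}$, and let $J$ be the largest integer with $2^{J+1}\le n/2$. For $0\le j\le J+1$, put $n_j=n+1-2^j$, and let $x_j$ be the price in slot $2^{n_j}$.

For $j\le J$, start a flow from $x_{j+1}$ at the clock time of slot $2^{n_{j+1}}$. Let $y^j$ be its position at the clock time of slot $2^{n_j}$, which is $2^j$ octaves later. Lemma 1 gives

$$|x_j-y^j|\le C\big(\sqrt{r2^j}+r2^j\big).$$

Applying (4) with $v=v_n$, we get

$$\sigma(y^J)\le\sigma(v_n)+C|x_{J+1}-v_n|/n=O(n^{-1/2}).$$

For $j<J$, applying (4) with $v=y^{j+1}$, we get

$$\sigma(y^j)\le\sigma(y^{j+1})+C2^{-j}|x_{j+1}-y^{j+1}|\le\sigma(y^{j+1})+C\big(\sqrt{r2^{-j}}+r\big).$$

Therefore $\sigma(y^0)=O(n^{-1/2}+\sqrt r+r\log n)=O(n^{-\gamma/2})$.

The flow started from $y^0$ at time $\tau_{2^n}$ moves at most $C\sigma(y^0)$ in two octaves. By Lemma 1, the prices stay within $C\sqrt r$ of it. Thus $\delta_n=O(n^{-\gamma/2})$.

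*Case (C3).* Write $D(y)=\operatorname{dist}(y,B^*)$ and fix $\eta>0$. By compactness of $\{y\in\Lambda:D(y)=\eta\}$ and concavity, there is $\kappa>0$ such that $f^*-q(y)\ge\kappa D(y)$ whenever $y\in\Lambda$ and $D(y)\ge\eta$.

Apply (5) with $x$ the nearest multiplier. It shows that $D$ is nonincreasing along a flow, and falls at rate at least $\kappa$ while $D\ge\eta$. Lemma 1 on one octave gives

$$D(\beta_{2^{n+1}})\le\max\{\eta,\ D(\beta_{2^n})-\kappa/C\}+o(1).$$

Since $\eta$ is arbitrary, $D(\beta_{2^n})\to0$. Both claims now follow from Lemma 1 for the constant flow at the multiplier nearest to $\beta_{2^n}$. □

To pass from prices to allocations, consider the window average

$$\hat z_k=(\hat c_k,\hat\mu_k)=\frac{\sum_{j=k}^{2k-1}a_jz_j}{\sum_{j=k}^{2k-1}a_j}.$$

**Lemma 3** (Approximate Optimality Conditions). *For large $n$ and $2^n\le k<2^{n+1}$, there are $z^k=(c^k,\mu^k)\in K$ and $u^k\succeq\mu^k$ such that*

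$$|z^k-\hat z_k|\le Cr_n,\qquad|u^k|\le C(\delta_n+r_n),\qquad c^k+\beta_k\cdot u^k\le q(\beta_k)+C\delta_n.\tag{9}$$

*Proof.* As in [7], we group the slots by state. The weighted frequency of $\omega$ in the window is $s(\omega)+O(r_n)$. When $s(\omega)>0$, let $z_\omega\in\operatorname{conv}Z(\omega)$ be the weighted mean outcome over the window's slots in state $\omega$. Then $z^k=\sum_\omega s(\omega)z_\omega$ lies in $K$ and satisfies the first bound.

Every slot $j$ of the window has $c_j+\beta_k\cdot\mu_j\le q(\omega(j),\beta_k)+2G\delta_n$. Consequently,

$$c^k+\beta_k\cdot\mu^k\le q(\beta_k)+2G\delta_n.\tag{10}$$

Call coordinate $i$ *free* if it is an equality or if $\beta_{k,i}>\delta_n$. The projection does not act on a free coordinate during the window. Hence $a_j\mu_{j,i}\le j(\beta_{j+1,i}-\beta_{j,i})$ for every $i$, with equality when $i$ is free. Summation by parts gives

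$$\Big|\sum_{j=k}^{2k-1}j(\beta_{j+1}-\beta_j)\Big|\le3k\delta_n.$$

So $\hat\mu_{k,i}\le C\delta_n$ for every $i$, and $|\hat\mu_{k,i}|\le C\delta_n$ for free $i$.

Set $u^k_i=\mu_i^k$ for free $i$, and $u_i^k=\max(\mu_i^k,0)$ otherwise. This gives the second bound. On the coordinates that are not free, $0\le\beta_{k,i}\le\delta_n$. Thus $\beta_k\cdot(u^k-\mu^k)\le C\delta_n$, and (10) gives the third bound. □

Window averages control time averages. Suppose that $\xi_j$ is a bounded real sequence whose window averages have limit superior at most $0$. Since $a_j\to a$, the weights may be dropped. Splitting $[1,T]$ in half shows that $\ell=\limsup\bar\xi_T$ satisfies $\ell\le\ell/2$, so $\ell\le0$.

Since $u^k\to0$, we may apply this to $\mu_{j,i}$, and also to $-\mu_{j,i}$ for the equalities. We obtain the following.

**Theorem 1** (Feasibility). *Let $\mathcal S$ be finite, let (1) be feasible, and let one of (C1)–(C3) hold. Every run of Algorithm 1 has $\limsup_T\bar\mu_{T,i}\le0$ for each inequality and $\bar\mu_{T,i}\to0$ for each equality.*

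**Theorem 2** (Optimality). *Under the same hypotheses, $\lim_T\bar c_T$ exists and equals $f^*$. For a linear problem, the distance from $\bar V_T$ to the set of optimal average allocations tends to zero. In particular, $\bar V_T$ converges if the optimal allocation is unique.*

*Proof.* By (8) and (9), $u^k\to0$ and $|\beta_k||u^k|=O(1)$. We claim that $\liminf\beta_k\cdot u^k\ge0$.

Suppose instead that $\beta_k\cdot u^k\le-\eta<0$ along a subsequence. Then $|\beta_k|\to\infty$ along it, and we may assume that $\beta_k/|\beta_k|\to\nu\in\Lambda$. By (9), $q(\beta_k)$ is bounded below. Dividing $c+\beta_k\cdot\mu\ge q(\beta_k)$ by $|\beta_k|$ shows that $\nu\cdot\mu\ge0$ for all $(c,\mu)\in K$. Hence $\nu\cdot u^k\ge\nu\cdot\mu^k\ge0$, and

$$\beta_k\cdot u^k\ge(\beta_k-|\beta_k|\nu)\cdot u^k\ge-o(1)\,|\beta_k||u^k|\to0.$$

This contradiction proves the claim.

Now (9) and $q\le f^*$ give $\limsup\hat c_k\le f^*$, so $\limsup\bar c_T\le f^*$. The state frequencies converge, so every limit point of $\bar z_T$ lies in $K$. It is feasible by Theorem 1, and hence its cost is exactly $f^*$. In the same way, every limit point of $\bar V_T$ lies in $\sum_\omega s(\omega)\operatorname{conv}\mathcal D(\omega)$ and is optimal. □

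### 4.2 Convex Cost or Convex Constraints

Let $f$ and $g$ be convex and continuous on a compact box containing every $\mathcal D(\omega)$. The goal is to minimize $f(E(V))$ subject to $g(E(V))\le0$.

Following [7], the scheduler also selects an auxiliary vector $Y$ in the box. The outcome is $(f(Y),g(Y),V-Y)$, with equality constraints on the last block. By Jensen's inequality, problem (1) for these outcomes has the same value as the convex problem.

Under any of (C1)–(C3) for this formulation, Theorems 1 and 2 give

$$\bar V_T-\bar Y_T\to0,\qquad\limsup g(\bar Y_T)\le0,\qquad\limsup f(\bar Y_T)\le f^*.$$

Hence every limit point of $\bar V_T$ solves the convex problem.

### 4.3 Random Channels and Continuous Fading

The rates in (C1) and (C2) require very little decay of correlations.

**Corollary 1.** *Let $\omega(k)$ be a finite-state stationary process with marginal $s$, and let (1) be feasible. Suppose that for every state $\omega$,*

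$$\big|\Pr\{\omega(1)=\omega(1+l)=\omega\}-s(\omega)^2\big|=O((\log l)^{-p}).$$

*If $p>3$, or if $p>7/3$ and a multiplier exists, the conclusions of Theorems 1 and 2 hold with probability one. If $B^*$ is nonempty and bounded, ergodicity may replace the correlation bound.*

*Proof.* Fix $\omega$, and let $S_T$ be the sum in (3). Any $2^j$ consecutive terms have a sum with second moment at most $C4^j(j+1)^{-p}$. Each interval $[1,T]$ with $T\le2^n$ is a union of dyadic blocks, at most one of each length. There are $2^{n-j}$ blocks of length $2^j$, so

$$\Big\|\max_{T\le2^n}|S_T|\Big\|_{2}\le C\sum_{j\le n}2^{(n+j)/2}(j+1)^{-p/2}\le C2^nn^{-p/2}.$$

The maximum therefore exceeds $2^nn^{-\gamma}$ with probability $O(n^{2\gamma-p})$. If $p>2\gamma+1$, the Borel–Cantelli lemma gives $e_T=O((\log T)^{-\gamma})$ almost surely. The last assertion follows from the ergodic theorem and (C3). □

A stronger logarithmic rate removes the finite-state assumption. Let $s$ be a distribution on any measurable space, and let the compact sets $Z(\omega)$ lie in the ball of radius $G$. Assume that $Q(\omega,\lambda)=\min_{z\in Z(\omega)}\lambda\cdot z$ is measurable in $\omega$, with mean $Q(\lambda)$. The achievable set is now $K=\{z:\lambda\cdot z\ge Q(\lambda)\text{ for all }\lambda\}$, and $q(\beta)=Q((1,\beta))$.

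**Theorem 3** (General States). *In this setting, suppose that (1) is feasible and*

$$\sup_{|\lambda|\le1}\Big|\frac1T\sum_{k\le T}a_k\big(Q(\omega(k),\lambda)-Q(\lambda)\big)\Big|=O((\log T)^{-3}).\tag{11}$$

*Then the conclusion of Theorem 1 holds and $\bar c_T\to f^*$. For i.i.d. states, (11) holds with probability one.*

*Proof.* We follow case (C1), with $r_n=1/n$. Finiteness of $\mathcal S$ was used in three places.

The first is (7). The prices, and all flows used in Lemma 2, have norm $O(i)$ in octave $i$. Cut $[k,l)$ into at most $i$ blocks of at most $\lceil k/i\rceil$ slots, and freeze $\beta_j$ and $y_j$ on each block. This changes the sum $\sum_j\epsilon_j\big(\varphi_j(\omega(j))-\int\varphi_j\,ds\big)$ by $O(1/i)$. By (11) and summation by parts, each frozen block contributes $O(i^{-2})$. So (7) holds.

The second is the choice of $z^k$. By (11),

$$\operatorname{dist}(\hat z_k,K)=\max_{|\lambda|\le1}\big(Q(\lambda)-\lambda\cdot\hat z_k\big)=O(n^{-3}).$$

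Take $z^k$ to be the nearest point of $K$. Since $|\beta_k|=O(n)$, inequality (10) and the last bound of (9) hold with an extra term $O(n^{-2})$, which vanishes in the limit.

The third is that limit points of $\bar z_T$ lie in $K$. This follows from the same distance formula.

For i.i.d. states, Hoeffding's inequality on a $1/T$-net of the unit ball and the Borel–Cantelli lemma show that the left side of (11) is $O(T^{-1/3})$ almost surely. □

## 5 Power Efficient Routing

In the routing problem of [7, Section 5], the allocation also contains the rate of each flow on each link. The cost is the total power. There is one equality constraint for each node and flow, expressing flow conservation. Algorithm 2 of [7] is Algorithm 1 for these outcomes.

The residuals of each flow sum to zero over the nodes. Adding a constant to all prices of that flow therefore leaves $q$ unchanged, so $B^*$ is empty or unbounded. Conditions (C1) and (C2) allow this.

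Suppose that the action sets are compact, $\mathcal S$ is finite and $e_T=O(1/\log T)$. By Theorems 1 and 2, the conservation residuals vanish on average and the average power converges to its minimum. This holds for every supportable throughput vector, including those on the boundary of the capacity region.

## 6 Examples Showing That the Rates Are Sharp

Call a positive function $\rho$ a *regular rate* if $\rho(T)$ is nonincreasing and $T\rho(T)$ is nondecreasing.

**Theorem 4** (Sharpness). *Let $\gamma\in\{1,2/3\}$, and let $\rho$ be a regular rate such that $\rho(T)(\log T)^\gamma$ is unbounded. There are a feasible linear problem with five states, compact action sets and three inequalities, a channel sequence with $e_T=O(\rho(T))$, and a run of Algorithm 1 with $\epsilon_k=1/k$ and $\beta_1=0$, such that*

$$\liminf_T\bar c_T=f^*=0,\qquad\limsup_T\bar c_T\ge\tfrac1{20}.$$

*For $\gamma=2/3$, the problem has a Lagrange multiplier.*

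The construction moves two prices far out, to a point where an expensive action is almost a minimizer. A slight reordering of the states then raises a third price, and the expensive action is chosen for nearly a whole octave.

*Proof.* We take the allocation to be the outcome itself, so the problem is linear. Write $\beta=(x,y,w)$, and let $s$ be uniform on $\{1,\dots,5\}$. All implied constants in this proof are absolute.

**Parameters.** Let $\theta_n=4^{-n}\theta_0$, where $\theta_0$ is a sufficiently small absolute constant. Given integers $T_n$, put

$$t_n=\log T_n,\qquad R_n=\theta_n^2t_n^{\gamma/2},\qquad h_n=\frac1{\theta_nR_n^2}=\theta_n^{-5}t_n^{-\gamma},$$

with $R_0=t_0=0$. The hypothesis on $\rho$ lets us choose the $T_n$ successively so that

$$\theta_nR_n\ge1+R_{n-1},\qquad\theta_nt_n\ge t_{n-1},\qquad h_n\le\theta_n\rho(T_n).\tag{12}$$

In particular, $h_n\le1/R_n\le\theta_n$.

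**Outcomes.** We write outcomes as $(c;\mu_x,\mu_y,\mu_w)$. State 4 has the single outcome $(0;0,0,4)$. State 3 has the outcomes $0$, $b_\infty=(1;0,0,-1)$, and

$$b_n=(1;\ \theta_n/I_n,\ -1/I_n,\ -1),\qquad n\ge1.$$

The numbers $I_n\to\infty$ are fixed below. The other states depend on $\gamma$.

*Case $\gamma=2/3$.* States 1, 2 and 5 have the single outcomes $(0;1,0,0)$, $(0;0,1,0)$ and $(0;-1,-1,-8)$. Choosing $0$ in state 3 is feasible, so $f^*=0=q(0)$. Thus $0$ is a multiplier.

*Case $\gamma=1$.* State 5 has the single outcome $(0;0,0,-8)$. Put $X_n=R_n/\theta_n$ and $p_n=\theta_n^2/R_n$. Consider the concave piecewise linear function that has slope $p_n$ on $[X_{n-1},X_n)$ and limit $0$ at infinity. It exists because $\sum p_nX_n<\infty$. The intercepts $\zeta_n$ of its pieces are negative and tend to $0$.

State 1 has the outcomes $0$ and $(\zeta_n;p_n,0,0)$, $n\ge1$. With ties broken toward the smaller slope, the scheduler uses $\mu_x=p_n$ when $X_{n-1}\le x<X_n$. State 2 is built in the same way in the $y$ coordinate, so that $\mu_y=2\theta_np_n$ when $R_{n-1}\le y<R_n$.

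The $x$ constraint excludes every $b_n$ with finite $n$ and every nonzero outcome of state 1. The $y$ constraint then excludes every nonzero outcome of state 2. So the problem is feasible with $f^*=0$.

**Channel and trajectory.** A *normal round* is the word $1,2,3,4,5$. A *burst round* of size $\ell$ lists the states in the order $1,2,4,3,5$, repeating each $\ell$ times. Stage $n$ has two parts.

* *Approach $n$* consists of normal rounds, up to the first round after which $y\ge R_n$. When $\gamma=2/3$, one extra slot is inserted after every $\lceil1/h_n\rceil$ rounds. Its state is 1 until $x\ge R_n/(2\theta_n)$, and 2 afterwards.
* Let $k_n$ be the next slot, and let $(x_n,y_n)$ be the prices there. *Burst $n$* consists of as many burst rounds of size $\ell_n=\lceil h_nk_n\rceil$ as fit in $[k_n,2k_n)$.

In state 3 we prescribe the outcome $0$ during approaches and $b_n$ during burst $n$, where

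$$\psi_n(x,y)=y-\theta_nx,\qquad I_n=\frac{\psi_n(x_n,y_n)}{1-h_n/2}.$$

Together with (2), this defines the channel, the prices and the numbers $I_n$ recursively. We must show that the prescribed outcomes are minimizers.

In slot $j$ we have $y\le1+\log j$. Hence $1/j=O(1/R_n)$ once $y\ge R_n/4$, and $k_n\ge1/h_n$. It follows that $\ell_n\le2h_nk_n\le k_n/10$.

**Estimates.** We prove three statements by induction on $n$.

(a) $y_n=R_n+O(1)$ and $2\theta_nx_n=(1+O(\theta_n))R_n$. Hence $I_n=(\frac12+O(\theta_n))R_n$.

(b) During burst $n$, $(x,y)$ stays within $O(1/R_n)$ of $(x_n,y_n)$.

(c) $2k_n\le T_n$.

Let $\gamma=2/3$. A normal round that starts in slot $j$ moves $x$ and $y$ by $O(1/j)$, with a net gain between $0$ and $4/j^2$. Apart from the inserted slots, an approach therefore moves them by $O(1/j)$ after slot $j$. This gives (a).

A burst round moves $x$ and $y$ by $O(h_n)$ through states 1, 2 and 5, with net change $O(h_n^2)$. There are $O(1/h_n)$ such rounds, and $b_n$ contributes $O(1/I_n)$ in total. This gives (b).

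From slot $1/h_n$ on, the inserted slots raise the relevant price by order $h_n$ per unit of $\log k$. So the approach increases $\log k$ by

$$O\big(\log(1/h_n)+R_n/(\theta_nh_n)\big)=O(R_n^3)=O(\theta_nt_n).$$

Now let $\gamma=1$. For $n\ge2$, the previous burst may leave $y$ below $R_{n-1}$ by $O(1/R_{n-1})$. While $y$ recovers, $x$ gains $O(1)$. While $x$ then climbs to $X_{n-1}$, $y$ gains at most $2\theta_n$ times as much as $x$. At that point, (12) gives $x=O(R_n)$ and $y=O(\theta_nR_n)$. For $n=1$ these bounds hold at the start.

From then on the slopes are $p_n$ and $2\theta_np_n$. Thus $y-2\theta_nx=O(\theta_nR_n)$ until $x$ reaches $X_n$ or $y$ reaches $R_n$. The second event comes first, which gives (a).

In the burst, every outcome used has $|\mu_x|+|\mu_y|=O(1/R_n)$, and the steps sum to at most $1$. This gives (b). The approach increases $\log k$ by $O(R_n/(\theta_np_n))=O(\theta_nt_n)$.

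In both cases $\log(2k_n)\le t_{n-1}+O(\theta_nt_n)\le t_n$, which is (c).

**The prescribed outcomes are minimizers.** We first show that during approaches $n$ and $n+1$,

$$\psi_n\le\psi_n(x_n,y_n)+O(1/R_n).\tag{13}$$

Consider approach $n$. While $y\le R_n/4$, (13) follows from (a). After that, for $\gamma=1$, no round decreases $\psi_n$, and $\psi_n$ varies by $O(1/R_n)$ within a round. For $\gamma=2/3$, the remaining inserted slots increase $\psi_n$, and the other slots displace it by $O(1/R_n)$. So (13) holds.

Consider approach $n+1$. For $\gamma=1$, $x$ never decreases, so (13) holds until $y$ has regained $R_n$. In each later round, $x$ rises first, and $y$ then rises by at most $2\theta_{n+1}<\theta_n$ times as much. For $\gamma=2/3$, the inserted slots of state 1 decrease $\psi_n$, and normal rounds displace it by $O(1/R_n)$. Once the insertions switch to state 2, we have $\psi_n\le-R_{n+1}+O(1)$. This proves (13).

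Before stage $n$, we have $\psi_n\le y=O(\theta_nR_n)$. For $j>n$, during burst $j$ and approach $j+1$, statements (a), (b) and (13) give $\psi_n\le\psi_j-3\theta_jx<0$.

The value of $c+\beta\cdot\mu$ at $b_n$ is $g_n-w$, where $g_n=1-\psi_n/I_n$ and $g_\infty=1$. Since $1/R_n^2=\theta_nh_n$, the bounds above show that

* $g_n=h_n/2+O(\theta_nh_n)<h_n$ during burst $n$;
* $g_n\ge h_n/2-O(\theta_nh_n)>0$ during approaches $n$ and $n+1$;
* $g_n\ge1/2$ at all other times.

State 5 returns $w$ to zero in every round, because its steps are at least half those of state 4. In a normal round, state 3 therefore sees $w=0$, and $0$ is the unique minimizer.

In a round of burst $n$, state 4 raises $w$ by at least $2\ell_n/k_n$, and state 3 lowers it by at most $\ell_n/k_n$. So state 3 always sees $w\ge h_n>g_n$, and $b_n$ is the unique minimizer. The trajectory is thus a run of Algorithm 1.

**Frequencies and cost.** A complete round contains all states equally often. By (c), (12) and regularity, the number of slots inserted by stage $n$ up to time $T$ is at most

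$$h_n\min(T,T_n)\le\theta_nT\rho(T).$$

An incomplete round has length $O(1)$, or $O(h_nk_n)=O(T\rho(T))$ during burst $n$. Since $\sum\theta_n<\infty$, we get $e_T=O(\rho(T))$.

Both $x$ and $y$ tend to infinity, so the negative costs tend to zero. Burst $n$ contains at least $k_n/10$ slots of cost $1$. Hence $\bar c_{2k_n}\ge1/20-o(1)$.

Finally, $k_n/k_{n-1}\to\infty$, because $y$ must rise by $R_n-R_{n-1}-O(1)$ between these slots. Approaches incur no positive cost, so $\bar c_{k_n}\to0$. □

## 7 Conclusions

For steps $1/k$ and a regular rate $\rho$, the results give an exact criterion. The scheduler of Lin and Cruz is optimal for all feasible finite-state problems with compact action sets, along all channel sequences with frequency error $O(\rho(T))$, if and only if $\rho(T)=O(1/\log T)$. Among problems that have a Lagrange multiplier, the criterion is $\rho(T)=O((\log T)^{-2/3})$. Under these conditions the limiting average cost exists and need not be assumed.

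The thresholds concern this algorithm. The examples use general action sets and deterministic channel sequences. We have not shown that the thresholds remain necessary for SINR action sets or for stationary channels, nor that the exponents in Corollary 1 and Theorem 3 are best possible.
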